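# Greedy Ensembles Approximate the Bayesian Posterior Faster Than Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble can be grown one network at a time, by adding to the training loss the logarithm of a kernel density estimator (KDE) of the earlier members. Tiulpin and Blaschko derived this rule as a rough substitute for greedy minimization of an $f$-divergence, and left its accuracy open. We show that, for every posterior bounded away from zero on a compact ground set, it solves an explicit coverage problem within a factor $1-O(\log M/M)$, where $M$ is the ensemble size. For kernel mixtures with mixing density bounded below, its worst-case error is $\Theta(\log M/M)$ in total variation and $\Theta(M^{-3/2})$ in Kullback–Leibler (KL) divergence. No assumption on dimension or smoothness is needed. Independent, identically distributed members cannot beat $M^{-1/2}$ and $M^{-1}$. In the worst case, neither can the exact greedy algorithm that the rule was meant to imitate. Finally, with a shrinking bandwidth the rule is consistent for ReLU and analytic networks with bounded weights, and we identify the prior that it uses.

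## 1 Introduction

Deep Ensembles (Lakshminarayanan et al., 2017) are a standard tool for quantifying the uncertainty of neural networks. Every member costs a training run, so it matters how well $M$ members can represent a posterior. Independent training wastes some of this budget, because members may land in regions that are already represented.

Tiulpin and Blaschko (2022) proposed to choose members sequentially. They proved that the $f$-divergence between a posterior and a KDE is supermodular in the members, and deduced a guarantee for a greedy algorithm with exact marginal gains. That guarantee contains a constant fraction of the divergence of the *worst* ensemble, so it does not imply convergence. The exact gains are also intractable. The implemented method, their Algorithm 2, replaces them by a point estimate:

$$z_1\in\arg\max_z p(z),\qquad z_{t+1}\in\arg\min_z\Big\{-\log p(z)+\log\sum_{j\le t}K(z,z_j)\Big\}.\tag{1}$$

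Here $p$ is the unnormalized posterior and $K$ is a kernel on functions. The authors note that their guarantee need not survive this replacement, and expect that the quality of (1) can be assessed only by experiment.

Two questions therefore remain. Does (1) converge to the posterior, and is it better than drawing members independently? Table 1 summarizes our answer.

| Ensemble | Total variation | KL (either direction), $\chi^2$, squared Hellinger |
|---|---|---|
| I.i.d. members from any law | $\Omega(M^{-1/2})$ | $\Omega(M^{-1})$ |
| Exact reverse KL gains, worst case | $\Omega(M^{-1/2})$ | $\Omega(M^{-1})$ |
| **Rule (1), worst case** | $\Theta(\log M/M)$ | $\Theta(M^{-3/2})$ |
| Rule (1), fixed analytic model | $O(\log M/M)$ | $M^{-2}(\log M)^{O(1)}$ |
| Any nested sequence, infinitely often | $\Omega(M^{-1})$ | $\Omega(M^{-2})$ |

*Table 1: Errors for regular posteriors (Definition 2) that are not a single kernel.*

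**Summary of the contributions.**

1. We identify an objective for which (1) is an approximation scheme, and find the limit of its KDE. The posterior need not be a kernel mixture (Theorem 1).
2. We determine the exact worst-case rates of (1) for regular posteriors (Theorem 2). They are polynomially faster than those of independent sampling and of exact marginal gains (Theorem 3).
3. We prove consistency for neural networks with any continuous loss (Theorem 4). For Hölder posteriors, (1) beats the minimax rate of all estimators based on $M$ exact posterior samples (Proposition 2).

## 2 Preliminaries

### 2.1 Problem statement

The ground set $V$ is a compact metric space with a Borel probability measure $dz$. The kernel $K:V\times V\to(0,1]$ is continuous, symmetric and positive semidefinite. The function $p$ is upper semicontinuous and bounded away from zero. Rule (1) ignores the scale of $p$, so we assume $p\ge1$ unless stated otherwise. Put

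$$\pi=\frac{p}{\int p\,dz},\qquad u_t=\sum_{j\le t}K(\cdot,z_j),\qquad q_t=\frac{u_t}{\int u_t\,dz}.$$

When all kernels have the same integral, $q_t$ is the equal-weight mixture of the normalized kernels. Rule (1) minimizes $u_t/p$, and this minimum is attained. Ties are broken arbitrarily and repetitions are allowed.

For convex $f$ with $f(1)=0$, we study $D_f(\pi\|q)=\int f(\pi/q)\,q\,dz$.

**Definition 1 (Order).** The function $f$ has order $r\ge1$ if, after adding a multiple of $x-1$, it satisfies $c|x-1|^r\le f(x)\le C|x-1|^r$ for $|x-1|\le\frac12$, with $c,C>0$.

The added term does not change $D_f$, and we always include it, so that $f\ge0$. Total variation (TV) has order 1. Every $C^2$ function with $f''(1)>0$ has order 2.

### 2.2 A geometric view of ensemble construction

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$. Measures are finite and nonnegative unless stated otherwise. We write $K\nu=\int K(\cdot,z)\,d\nu(z)$, so that $\langle\varphi,K\nu\rangle=\int\varphi\,d\nu$. Since $K\le1$, we have $\|\varphi\|_\infty\le\|\varphi\|$.

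**Definition 2 (Regular posterior).** An instance $(V,dz,K,p)$ is $B$-regular if $p\propto K\nu$ for a probability measure $\nu$ with $\nu\ge dz/B$ and $K\nu\ge1/B$.

**Definition 3 (Majorant and effective size).** Let $p^*$ be the element of least norm in the nonempty closed convex set $\{\varphi\in\mathcal H:\varphi\ge p\}$. The effective size of the instance is $N=\|p^*\|^2$.

For $p=1$ on $n$ well separated points with $K(z,z)=1$, the effective size is close to $n$. The natural objective in this geometry is the coverage of the posterior per unit norm,

$$F(\varphi)=\frac{\inf_z\varphi(z)/p(z)}{\|\varphi\|}.$$

By Definition 3, its maximum over $\mathcal H\setminus\{0\}$ is $N^{-1/2}$. This bounds $F$ for ensembles of any size and with any weights.

## 3 Convergence analysis of $f$-divergences

### 3.1 The greedy rule is an approximation scheme

Define

$$b_t=\frac{\langle u_t,p^*\rangle}{N},\qquad v_M=\frac{u_M}{b_M},\qquad \varepsilon_M=\frac{N(2+\log M)}{2M}.$$

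The function $v_M$ is a multiple of $q_M$. None of these quantities is needed to run (1).

**Theorem 1.** *For every instance and every $M\ge1$, rule (1) satisfies*

$$v_M\ge(1-\varepsilon_M)\,p\ \text{ on }V,\qquad \|v_M-p^*\|\le\frac N{\sqrt M},\qquad F(q_M)\ge(1-2\varepsilon_M)\max F.$$

*Moreover, for every measure $\nu$ on $V$,*

$$\int|v_M-p|\,d\nu\le(1+3\varepsilon_M)\sqrt N\,\|K\nu\|-\int p\,d\nu.\tag{2}$$

*Proof.* See Appendix A.1. ∎

Thus the KDE always converges uniformly to the normalized majorant $p^*/\int p^*dz$. If $p$ is a kernel mixture, then $p^*=p$.

### 3.2 Exact rates

**Main result.** Let $\mathcal E_f(M,B)$ be the supremum of $D_f(\pi\|q_M)$ over all $B$-regular instances and all runs of (1).

**Theorem 2.** *Let $B\ge5$ and let $f$ have order $r$. For $M\ge M_0(B)$,*

$$\mathcal E_f(M,B)\asymp\begin{cases}\log M/M,&r=1,\\ M^{-(r+1)/2},&r>1,\end{cases}$$

*with constants depending only on $B$ and $f$. The lower bounds hold for the Gaussian kernel on finite subsets of Euclidean space. In addition, every $B$-regular instance satisfies $q_M\ge(1-C_B\log M/M)\,\pi$ everywhere.*

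*Proof.* See Appendices A.2 and A.3. ∎

The last statement makes posterior coverage precise: every event receives at least a $1-O(\log M/M)$ fraction of its posterior probability.

The exponent $3/2$ has a simple source. The KDE can hardly undershoot the posterior, but it can overshoot by $M^{-1/2}$ on a set of mass $M^{-1/2}$. The condition $\nu\ge dz/B$ cannot be dropped, as shown in Appendix A.3.

### 3.3 Independent members and exact marginal gains are slower

Put $R_z=K(\cdot,z)-\pi\int K(z',z)\,dz'$ and $\Delta=\min_z\|R_z\|_{L^1(dz)}$. By compactness, $\Delta>0$ unless $\pi$ is a single normalized kernel.

**Theorem 3.** *Let $f$ have order $r$. There is $c_f>0$ such that the following hold.*

*(a) If $z_1,\dots,z_M$ are i.i.d. from any law, then $\mathbb E\,D_f(\pi\|q_M)\ge c_f\Delta^rM^{-r/2}$.*

*(b) For any sequence of members, $\max_{m\in\{M,M+1\}}D_f(\pi\|q_m)\ge c_f\Delta^rM^{-r}$.*

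*(c) For each $M>576$ there is a $2$-regular instance on which greedy selection by exact reverse KL gains gives $D_f(\pi\|q_M)\ge c_fM^{-r/2}$.*

*Proof.* See Appendix A.4. ∎

Part (a) covers independently trained networks, exact posterior samples, and exact samples from the mixing measure. Part (c) shows that passing to the point estimate improves the worst-case rate, even in the divergence that the exact gains optimize.

## 4 Posterior approximation with parametric functions

### 4.1 Fixed bandwidth

The hard instances in Theorem 2 have dimension growing with $M$. For a fixed analytic model, (1) matches the bound of Theorem 3(b) up to logarithms.

**Proposition 1.** *Consider a $B$-regular instance in which $V$ is the image of $[-1,1]^d$ under a continuous map $\theta\mapsto z_\theta$, and $dz$ dominates a positive multiple of the image of Lebesgue measure. Suppose the functions $\theta\mapsto K(z_\theta,z')$ extend holomorphically, with a common bound, to one complex neighborhood of the cube. Then*

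$$\|q_M/\pi-1\|_\infty=O\big((\log M)^{2d+1}/M\big).$$

*Proof.* See Appendix A.5. ∎

The extension exists for the Gaussian kernel on the outputs, at finitely many inputs, of a network with analytic activations.

### 4.2 Shrinking bandwidth

**Neural networks.** A network posterior is rarely an exact kernel mixture, so we now remove that assumption. Let the weights $\theta$ range over a compact box, and let $U(\theta)$ be any continuous training loss, including weight decay. Let $z_\theta\in\mathbb R^n$ collect the outputs at a fixed finite sample of inputs used in the diversity term. Take

$$V=\{z_\theta\},\qquad K(z,z')=e^{-|z-z'|^2/2h^2},\qquad p(z)\propto\max\{e^{-U(\theta)}:z_\theta=z\}.$$

This $p$ is upper semicontinuous and bounded away from zero. Minimizing $U(\theta)+\log u_t(z_\theta)$ over the weights is exactly (1).

**Definition 4 (Tame ground set).** Let $V\subset\mathbb R^n$ be compact, let $d\ge1$, and let $\sigma$ be $d$-dimensional Hausdorff measure on $V$. We call $V$ tame of dimension $d$ if:

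1. $V$ is a Lipschitz image of a compact subset of $\mathbb R^d$, and $\sigma(V)>0$;
2. near $\sigma$-almost every point, $V$ is a $d$-dimensional $C^1$ submanifold;
3. every ball of radius $\rho$ has $\sigma$-measure at most $C\rho^d$.

Compact subanalytic sets of dimension $d$ have these properties, by uniformization, stratification and the Crofton formula, respectively (Bierstone and Milman, 1988; Yomdin and Comte, 2004). This covers every network with ReLU or analytic activations for which $V$ is not a single point. Identifiability of the weights is not required.

**Theorem 4.** *Let $V$ be tame of dimension $d$, let $dz\propto\sigma$, and let $p$ be as in Section 2.1. For each $M$, run (1) with a Gaussian kernel of bandwidth $h=h_M$, where $h\to0$ and $Mh^d/\log M\to\infty$. Then $\mathrm{TV}(q_M,\pi)\to0$, and $\frac1M\sum_{j\le M}\delta_{z_j}$ converges weakly to $\pi\,dz$.*

*Proof.* See Appendix A.6. ∎

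The theorem identifies the prior behind the method. Weights that give the same outputs are maximized over, and the reference measure is volume in function space. If $\theta\mapsto z_\theta$ is an embedding with Jacobian $J$, the limiting law of the weights is proportional to

$$e^{-U(\theta)}\sqrt{\det J^\top J}\;d\theta.$$

The extra factor is the Jeffreys prior of Gaussian regression at the diversity inputs. Those inputs therefore help determine the target of the ensemble.

**Smooth posteriors.** Smoothness turns consistency into a rate.

**Proposition 2.** *Let $V$ be the flat $d$-torus with uniform measure, let $p\ge1$ be $\beta$-Hölder for some $\beta>0$, and let $K$ be the periodized Gaussian kernel with $K(z,z)=1$ and bandwidth $h=(\log M/M)^{1/(\beta+d)}$. Then, for large $M$,*

$$\mathrm{TV}(q_M,\pi)\le C(\log M/M)^{\beta/(\beta+d)},$$

*where $C$ depends only on $\beta$, $d$ and the Hölder norm of $p$.*

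*Proof.* See Appendix A.7. ∎

By comparison, the minimax rate for estimating such a density from $M$ independent samples is $M^{-\beta/(2\beta+d)}$ (see, e.g., Yang and Barron, 1999).

### 4.3 Inexact training

Suppose each minimization in (1) has additive error at most $\log(1+\delta)$. Then the pointwise lower bound and the bound on $F$ in Theorem 1, as well as (2), hold with $\varepsilon_M$ replaced by

$$\varepsilon_M'=\varepsilon_M+\delta\big(1+(1+\log M)\sup p\big).$$

This is verified at the end of Appendix A.1. For regular posteriors, the total variation error becomes $O((\delta+1/M)\log M)$. Optimization errors thus accumulate only logarithmically over the $M$ training runs.

## 5 Related work

**Greedy mixtures.** Li and Barron (1999) proved an $O(1/M)$ rate in forward KL. Boosting variational inference obtains this order in reverse KL under regularity conditions (Guo et al., 2016; Locatello et al., 2018), and in squared Hellinger distance (Campbell and Li, 2019). For Gaussian mixture targets, Huix et al. (2024) bound the reverse KL error of equal-weight mixtures by $O(\log M/M)$. These bounds have the Monte Carlo order. Their hypotheses differ from ours, and some allow unbounded domains.

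**Kernel herding.** Herding (Chen et al., 2010) is the closest algorithm. It minimizes $u_t-tK\nu$, so it needs the normalized embedding $K\nu$. Its original fast rate relies on a condition that fails in infinite dimension (Bach et al., 2012). The general bound for its KDE has order $M^{-1/2}$ (Phillips and Tai, 2018a), and Turner et al. (2021) observe that this gives no gain over sampling in density estimation. Faster rates were recently proved for certain kernels on the circle (Denktaş, 2026) and for greedy quadrature with optimized signed weights (Karvonen and Santin, 2026). Theorem 2 concerns equal weights, general kernels and an unnormalized target.

**Coresets and repulsive particles.** Discrepancy methods give KDE errors close to $1/M$ in fixed dimension (Phillips and Tai, 2018b; Dwivedi and Mackey, 2021). They compress a much larger sample, which here would have to be trained first. Repulsive ensembles (D'Angelo and Fortuin, 2021) move all members together. Minimum energy designs (Joseph et al., 2015) place points using an unnormalized density and a singular energy.

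**Origins of the tools.** Rule (1) resembles the MinOver perceptron (Krauth and Mézard, 1987), with $F$ as the margin. Our gap $g_t$ below is an analogue of the Frank–Wolfe duality gap (Jaggi, 2013). Lemma 2 uses the suffix-averaging argument of Shamir and Zhang (2013); see Kornowski and Shamir (2026) for a version with variable steps. The logarithmic lower bound adapts the triangular construction of Harvey et al. (2019). The majorant comes from the classical Gauss variational problem, and for $p=1$ the number $N$ is the maximum diversity of Leinster and Meckes (2016). The localization in Theorem 4 follows the pattern used for Riesz energies by Borodachov et al. (2008).

## 6 Discussion

We have shown that the greedy ensemble of Tiulpin and Blaschko converges at a polynomially faster rate than any i.i.d. ensemble on regular posteriors, and we have determined that rate. The analysis uses positive semidefiniteness of the kernel in place of submodularity.

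The results have several limitations. First, they assume exact or approximate *global* minimization. They count training runs and say nothing about whether stochastic gradient descent finds the minimizers. Proposition 2 accordingly compares an optimization oracle with a sampling oracle.

Second, the exponents in Theorem 2 are independent of dimension, but $N$ and $B$ can be exponential in the dimension for narrow kernels. The results therefore do not explain the performance of very small ensembles of large networks.

Third, we need a compact ground set and a posterior bounded below. Some such condition is necessary: for a Gaussian posterior on $\mathbb R^d$ and a narrower Gaussian kernel, the objective in (1) is unbounded below. Restoring the self-interaction term $K(z,z)$ inside the logarithm removes this defect. Whether the fast rates then extend to unbounded domains remains open.

## Appendix A: Proofs

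Norms $\|\cdot\|_r$ are taken with respect to $dz$. Since $\int p\,dz\ge1$, normalization gives

$$\mathrm{TV}(q_M,\pi)\le\|v_M-p\|_1.\tag{3}$$

### A.1 Proof of Theorem 1

**The majorant is a mixture.** The functional $\nu\mapsto2\int p\,d\nu-\|K\nu\|^2$ is weakly upper semicontinuous. It tends to $-\infty$ as $\nu(V)\to\infty$, because $\min K>0$. Hence it has a maximizer $\nu^*$.

Adding a small point mass to $\nu^*$ shows that $K\nu^*\ge p$. Rescaling $\nu^*$ shows that $\int p\,d\nu^*=\|K\nu^*\|^2$. Every $\varphi\ge p$ in $\mathcal H$ then satisfies $\langle\varphi,K\nu^*\rangle\ge\|K\nu^*\|^2$, and so $\|\varphi\|\ge\|K\nu^*\|$. Therefore

$$p^*=K\nu^*,\qquad\int p\,d\nu^*=N.$$

The last step also shows that $p^*=p$ whenever $p=K\nu$.

**The gap.** For $t\ge0$, with $u_0=0$, define

$$c_t=\min_z\frac{u_t(z)}{p(z)},\qquad g_t=b_t-c_t,\qquad y_t=u_t-b_tp^*,\qquad\eta_t=p(z_{t+1})\ge1.$$

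We have $g_0=0$, and $g_t\ge0$ because $Nb_t=\int u_t\,d\nu^*\ge Nc_t$. Also $b_t=\frac1N\sum_{j\le t}p^*(z_j)$ is increasing and at least $t/N$. The vector $y_t$ is the orthogonal projection of $u_t$ onto $(p^*)^\perp$.

**Lemma 1.** *For $0\le s\le n$,*

$$\|y_n-y_s\|^2+2\sum_{t=s}^{n-1}\eta_t(g_t-g_s)\le n-s.$$

*Proof.* Let $t\ge s$ and $z=z_{t+1}$. The increment $y_{t+1}-y_t$ is the projection of $K(\cdot,z)$ onto $(p^*)^\perp$. It has norm at most 1, and

$$\langle y_t-y_s,\,y_{t+1}-y_t\rangle=y_t(z)-y_s(z)=u_t(z)-u_s(z)-(b_t-b_s)p^*(z).$$

The greedy choice gives $u_t(z)=c_tp(z)$, which also holds at $t=0$. Furthermore, $u_s(z)\ge c_sp(z)$ and $(b_t-b_s)p^*(z)\ge(b_t-b_s)p(z)$. The inner product is therefore at most $-\eta_t(g_t-g_s)$. Expand $\|y_{t+1}-y_s\|^2$ and sum over $t$. ∎

**Lemma 2.** *For $0\le T\le M$,*

$$\min_{M-T\le t\le M}g_t\le\frac12\Big(1+\sum_{m=T+1}^M\frac1m\Big).$$

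*Proof.* Continue the run for one extra step. For $0\le s\le M$, put

$$m_s=M+1-s,\qquad W_s=\sum_{t=s}^M\eta_t\ge m_s,\qquad A_s=\frac1{W_s}\sum_{t=s}^M\eta_tg_t.$$

Lemma 1 with $n=M+1$ gives $A_s-g_s\le m_s/(2W_s)$. In particular, $2A_0\le m_0/W_0$.

For $s<M$ we have the identity $W_{s+1}(A_{s+1}-A_s)=\eta_s(A_s-g_s)$. Hence

$$2(A_{s+1}-A_s)\le\frac{m_s}{W_{s+1}}-\frac{m_s}{W_s}=\frac{m_{s+1}}{W_{s+1}}-\frac{m_s}{W_s}+\frac1{W_{s+1}}.$$

Summing gives $2A_s\le m_s/W_s+\sum_{j=1}^s1/W_j\le1+\sum_{j=1}^s1/m_j$. Take $s=M-T$ and bound the minimum by the average $A_s$. ∎

**Conclusion.** Lemma 2 with $T=0$ gives $g_M\le(2+\log M)/2$. Thus

$$v_M\ge(1-g_M/b_M)\,p\ge(1-\varepsilon_M)\,p.$$

Lemma 1 with $s=0$ gives $\|y_M\|^2\le M$, so $\|v_M-p^*\|=\|y_M\|/b_M\le N/\sqrt M$. By orthogonality,

$$\|v_M\|^2\le N(1+N/M)\le N(1+\varepsilon_M).\tag{4}$$

Together with the pointwise bound, this proves the claim about $F(q_M)=F(v_M)$.

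Finally, the pointwise bound implies $|v_M-p|\le v_M-p+2\varepsilon_Mp$. Integrate against $\nu$. By (4), $\int v_M\,d\nu\le(1+\varepsilon_M/2)\sqrt N\|K\nu\|$. Also $\int p\,d\nu\le\int p^*d\nu\le\sqrt N\|K\nu\|$. This proves (2). ∎

**Inexact steps.** Now $u_t(z_{t+1})\le(1+\delta)c_t\eta_t$, and $c_t\le b_M$ for $t\le M$. The right side of Lemma 1 gains $2\delta b_M\sum_{t=s}^{n-1}\eta_t$, so the bound on $A_s-g_s$ gains $\delta b_M$. The bound on $g_M$ therefore gains

$$\delta b_M\Big(1+\sum_{s<M}\frac{\eta_s}{W_{s+1}}\Big)\le b_M(\varepsilon_M'-\varepsilon_M).$$

Since $\sum_{t<M}\eta_t\le Nb_M$, we also get $\|v_M\|^2\le N(1+N/M+2\delta)\le N(1+\varepsilon_M')$. The remaining steps are unchanged.

### A.2 Proof of Theorem 2: upper bounds

Multiply the mixing measure by $B$. Then $p=K\nu=p^*$ with $\nu\ge dz$, $1\le p\le B$ and $N=\int p\,d\nu\le B^2$. Constants below depend only on $B$ and $f$.

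We have $\int y_t\,d\nu=\langle y_t,p\rangle=0$ and $y_t\ge-g_tp$. Hence

$$\|y_t\|_1\le\int|y_t|\,d\nu\le2Ng_t.\tag{5}$$

In particular, $\|y_M\|_1\le C\log M$.

For $r>1$, interpolating directly with $\|y_M\|_\infty\le\sqrt M$ would lose a logarithm. We instead approach time $M$ through times at which the gap is small.

Let $T_k=\lfloor M2^{-k}\rfloor$, and let $t_k$ minimize $g_t$ over $M-T_k\le t\le M$. We may take $t_0=0$, and $t_k=M$ for large $k$. Since $T_k+1>M2^{-k}$, Lemma 2 gives $g_{t_k}\le k+1$.

Put $d_k=y_{t_{k+1}}-y_{t_k}$, so that $y_M=\sum_kd_k$. By (5), $\|d_k\|_1\le C(k+1)$. The two times differ by at most $T_k$. Lemma 1, started at the earlier of them, gives

$$\|d_k\|_\infty^2\le\|d_k\|^2\le T_k\big(1+2B(k+2)\big)\le C(k+1)M2^{-k}.$$

Consequently,

$$\|y_M\|_r\le\sum_k\|d_k\|_1^{1/r}\|d_k\|_\infty^{1-1/r}\le C\sum_k(k+1)\,(M2^{-k})^{\frac{r-1}{2r}}\le CM^{\frac{r-1}{2r}}.\tag{6}$$

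It remains to normalize. Write $\int v_M\,dz=(1+\zeta)\int p\,dz$. Since $v_M-p=y_M/b_M$, we have $|\zeta|\le C\|y_M\|_1/M$. By Theorem 1, $\|v_M-p\|_\infty\le C/\sqrt M$. For $M\ge M_0(B)$, the ratio $\pi/q_M=(1+\zeta)p/v_M$ therefore lies in $[\frac12,\frac32]$, and

$$|\pi/q_M-1|\le C\big(|y_M|+\|y_M\|_1\big)/M.$$

As $q_M\le C$, it follows that $D_f(\pi\|q_M)\le CM^{-r}\|y_M\|_r^r$. Now apply (5) for $r=1$ and (6) for $r>1$. The coverage statement follows from $q_M/\pi\ge(1-\varepsilon_M)/(1+\zeta)$. ∎

### A.3 Proof of Theorem 2: lower bounds

In both examples $K(z,z')=e^{-|z-z'|^2/2}$, $\nu=dz$, and $p=K\nu$ is not rescaled. We take $M$ large. Then $p\ge1/5$, so both instances are 5-regular.

**The case $r>1$.** Let $\tau=M^{-1/2}$ and $V=\{e_1,\dots,e_{2M},x\}$, where the $e_i$ are orthonormal and

$$x=\tau\sum_{i\le M}e_i-\tau\sum_{i>M}e_i.$$

Call $e_i$ positive if $i\le M$ and negative otherwise. Then $K(e_i,e_j)=e^{-1}$ for $i\ne j$, and $K(x,e_i)=e^{-3/2\pm\tau}$ according to the sign of $e_i$.

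Give $x$ mass $w=e^{-3/2}\tau/2$, and spread the remaining mass evenly over the $e_i$. On positive and negative points, $p$ takes values $p_+>p_-$. Direct calculation gives

$$\frac{e^{-1}}{p_\pm}=1+w(1-e^{-1/2})+O(\tau^2),\qquad\frac{e^{-3/2+\tau}}{p(x)}=\frac{e^\tau}{(1-w)\cosh\tau+\tau/2}=1+w+\frac\tau2+O(\tau^2).\tag{7}$$

The first member is positive. Suppose $1\le t<M$ distinct positive points have been chosen. An unused positive point has a smaller value of $u_t$ than a used one, and the same $p$. It has the same $u_t$ as a negative point, and a larger $p$. By (7), it also has a smaller ratio $u_t/p$ than $x$. Hence the rule selects the $M$ positive points.

At time $M$, the ratio $u_M/(Mp)$ equals the first expression in (7) on every $e_i$, up to $O(\tau^2)$. Its $\pi$-average has the same value up to $O(\tau^2)$, since $x$ has mass $O(\tau)$. At $x$, it equals the second expression. Thus $q_M(x)/\pi(x)-1\asymp\tau$ on a point of $q_M$-mass $\asymp\tau$, and

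$$D_f(\pi\|q_M)\ge c\,\tau^{r+1}=cM^{-(r+1)/2}.$$

Keeping $p$ and replacing $dz$ by $(\nu+\delta_x)/2$ leaves the run unchanged and makes the total variation of order $\tau$. So the condition $\nu\ge dz/B$ is needed for the upper bounds.

**The case $r=1$.** Let $L=\lceil M^{3/4}\rceil$ and $a_j=1/(M+L-j)$ for $1\le j\le M$. Take orthonormal vectors $e_1,\dots,e_M,e_0',\dots,e_M'$, and set $w_k=\sum_{j<k}a_je_j$. Then $|w_k|^2\le a_k$ for $k\le M$, and $|w_{M+1}|^2\le2/L$. Define vectors of norm less than 1 by

$$\xi_k=\tfrac13(2e_k-w_k+e_k'-e_{k-1}')\quad(1\le k\le M),\qquad\xi_\pm=\pm\tfrac13w_{M+1}.$$

The ground set has one point $x_k$ for each $\xi_k$, and a cloud $V_\pm$ of $M^2$ points for each of $\xi_\pm$. Each point is obtained by extending its vector to unit length along a new coordinate of its own.

Put $\kappa=e^{-1}$ and $s_i=(2a_i-|w_i|^2)/9\in[a_i/9,\,2a_i/9]$. Then

$$K(x_i,x_k)=\kappa\,e^{-s_i-\mathbf 1[k=i+1]/9}\quad(i<k),\qquad K(x_i,z)=\kappa\,e^{\pm s_i}\quad(z\in V_\pm).$$

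Give mass $M^{-5/4}$ to $x_1$, mass $M^{-3}$ to each other $x_k$, and spread the rest evenly over the two clouds. The first-order contributions of the clouds cancel, so

$$p(z)=\kappa+M^{-5/4}\big(K(z,x_1)-\kappa\big)+O(M^{-3/2}).$$

Since $K(z,x_1)\le\kappa+o(1)$ for $z\ne x_1$, the first member is $x_1$. Also $\kappa u_t/p=u_t+o(1)$, uniformly on $V$ and in $t\le M$.

Suppose $x_1,\dots,x_t$ have been chosen, with $t<M$. Let $S_t=\kappa\sum_{i\le t}e^{-s_i}$ and $\gamma=\kappa(1-e^{-1/9})\le\kappa/9$. There are three cases.

- The next point has $u_t(x_{t+1})=S_t-\gamma+o(1)$.
- On both clouds, and at $x_k$ for $k>t+1$, we have $u_t\ge S_t$.
- For $k\le t$, the bound $(t-k)s_k\le2/9$ gives $u_t(x_k)-S_t\ge1-\kappa-\kappa(t-k)s_k-2\gamma\ge1-13\kappa/9>0$.

Hence the rule selects $x_1,\dots,x_M$ in order. At time $M$, the values of $u_M$ on the two clouds differ by

$$2\kappa\sum_i\sinh s_i\ge\frac{2\kappa}9\log\frac ML\ge c\log M.$$

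So $q_M/\pi$ differs by at least $c'\log M/M$ between two sets, each of $\pi$-mass $\frac12-o(1)$. It is also uniformly close to 1. For $f$ of order 1, this gives $D_f(\pi\|q_M)\ge c''\log M/M$. ∎

### A.4 Proof of Theorem 3

Let $A=\{\pi>q\}$ and $T=\mathrm{TV}(\pi,q)>0$. Jensen's inequality and convexity give

$$D_f(\pi\|q)\ge q(A)\,f\big(1+T/q(A)\big)\ge f(1+T)\ge cT^r.$$

It therefore suffices to bound total variation, using Jensen's inequality once more in (a). Since $\int u_M\,dz\le M$,

$$M\,\|q_M-\pi\|_1\ge\Big\|\sum_{j\le M}R_{z_j}\Big\|_1.\tag{8}$$

**(a)** Let $S$ be a sum of $M$ independent copies of a bounded real variable $X$. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give $2\,\mathbb E|S|\ge\sqrt{M/2}\;\mathbb E|X-\mathbb EX|$. Also $\mathbb E|S|\ge M|\mathbb EX|$. Together these yield $\mathbb E|S|\ge\frac14\sqrt M\,\mathbb E|X|$. Apply this pointwise in (8) and integrate to get $\mathbb E\|q_M-\pi\|_1\ge\Delta/(4\sqrt M)$.

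**(b)** By (8) and the triangle inequality, $M\|q_M-\pi\|_1+(M+1)\|q_{M+1}-\pi\|_1\ge\Delta$.

**(c)** Let $V=\{\pm1,\pm2\}$ with uniform measure. Put $s(\pm1)=1$ and $s(\pm2)=-1$. With $a=1/100$ and $\tau=a/(4\sqrt M)$, set

$$K(z,z')=\tfrac12\big(1+azz'+\tau s(z)s(z')\big).$$

Every kernel has integral $\frac12$, so the uniform posterior is 2-regular.

Maximizing the exact gain at step $k$ is the same as minimizing $\mathrm{KL}(q_k\|\pi)$. Indeed, normalizing the partial mixture by $M$ instead of $k$ changes this objective by an increasing affine map.

Let $Y=\sum_{j\le k}z_j$, $S=\sum_{j\le k}s(z_j)$ and $\psi(x)=(1+x)\log(1+x)-x$. The objective is

$$\Phi_k(Y,S)=\int\psi\Big(\frac{aYz+\tau Ss(z)}k\Big)\,dz.$$

For $|Y|\le3$ and $|S|\le k$, the argument of $\psi$ has absolute value at most $6a/k+\tau\le\frac12$. On this range $\Phi_k$ is even in $Y$, and

$$\partial_Y^2\Phi_k\ge a^2/k^2,\qquad|\partial_S\Phi_k|\le2\tau(6a+\tau k)/k^2.$$

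We show by induction that $S=k$ and $|Y|=k\bmod2$ after step $k\le M$. One of the choices $\pm1$ reaches this state. Any choice that does not reach it makes $|Y|$ larger by at least 1, which costs at least $a^2/(2k^2)$. It lowers $S$ by at most 2, which saves at most

$$\frac{4\tau(6a+\tau M)}{k^2}=\frac{a^2}{k^2}\Big(\frac6{\sqrt M}+\frac14\Big)<\frac{a^2}{2k^2}.$$

This completes the induction. Thus $q_M$ gives $\{\pm1\}$ probability $(1+\tau)/2$, and $\mathrm{TV}(q_M,\pi)\ge\tau/2$. ∎

If each point is replaced by $2M$ copies, the $M$ best unused candidates are always exact maximizers. Part (c) then applies equally to the Random Greedy algorithm used by Tiulpin and Blaschko.

### A.5 Proof of Proposition 1

Use the scaling of A.2. The function $y_M$ is the integral of $K$ against a signed measure of total variation $O(M)$. So $\theta\mapsto y_M(z_\theta)$ is holomorphic and $O(M)$ on a fixed neighborhood of the cube. Truncating its Chebyshev expansion gives a polynomial $P$, of degree $D=O(\log M)$ in each variable, with uniform error at most 1 on the cube.

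By (5) and the assumption on $dz$, the average of $|P|$ over the cube is $O(\log M)$. For the uniform probability measure, the Legendre reproducing kernel of these polynomials is bounded by $(D+1)^{2d}$. Hence $\sup|P|=O((\log M)^{2d+1})$, and the same holds for $\|y_M\|_\infty$. Normalize as in A.2. ∎

### A.6 Proof of Theorem 4

Put $\omega=(2\pi h^2)^{d/2}$, where in this formula $\pi$ is the numerical constant, and $I=\int p^2d\sigma$. Fix $\delta\in(0,1)$ and let $\lambda=1+\delta$. Constants are independent of $\delta$, and $o(1)$ refers to $M\to\infty$ with $\delta$ fixed. Let $V_{\rm reg}$ be the relatively open set where $V$ is a $d$-dimensional $C^1$ manifold.

**Step 1: nearly flat pieces.** The Vitali–Besicovitch theorem gives finitely many disjoint small closed balls, with $\sigma$-null boundaries, whose intersections $G_1,\dots,G_m$ with $V$ have the following properties.

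- Each $G_i$ lies in $V_{\rm reg}$, and the orthogonal projection $P_i$ onto a tangent plane satisfies $|z-z'|\le\lambda|P_iz-P_iz'|$ on $G_i$.
- The compact set $G_0$, obtained by removing the open balls from $V$, has $\sigma(G_0)\le\delta$.
- With $p_i=\sup_{G_i}p$, we have $\sum_{i\ge1}p_i^2\,\sigma(G_i)\le I+\delta$.

The last property holds for small radii by upper semicontinuity and dominated convergence.

**Step 2: the effective size.** Let $\operatorname{cap}(G)$ be the supremum of $\nu(G)^2/\|K\nu\|^2$ over nonzero measures on $G$.

For $\nu$ on $G_i$ with $i\ge1$, let $\nu'$ be its projection under $P_i$. Let $\phi$ be the centered Gaussian density on $\mathbb R^d$ with variance $h^2/(2\lambda^2)$ in each coordinate. Then

$$\|K\nu\|^2\ge\iint e^{-\lambda^2|x-x'|^2/2h^2}\,d\nu'(x)\,d\nu'(x')=\lambda^{-d}\omega\int(\phi*\nu')^2\,dx.$$

The $\sqrt h$-neighborhood of $P_iG_i$ carries a $1-o(1)$ fraction of the mass of $\phi*\nu'$, and has volume at most $\sigma(G_i)+o(1)$. Cauchy–Schwarz on this neighborhood gives $\omega\operatorname{cap}(G_i)\le\lambda^d\sigma(G_i)+o(1)$.

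For a closed Lipschitz image of a bounded subset of $\mathbb R^d$, the $d$-dimensional Minkowski content equals the Hausdorff measure (Federer, 1969, Theorem 3.2.39). A packing argument therefore partitions $G_0$ into at most $(C\delta+o(1))h^{-d}$ sets of diameter at most $2h$. Within each of them $K\ge e^{-2}$. By Cauchy–Schwarz, $\omega\operatorname{cap}(G_0)\le C\delta+o(1)$.

Split $\nu^*=\sum_{i\ge0}\nu_i$ with $\nu_i$ carried by $G_i$. As $K>0$, we have $\sum_i\|K\nu_i\|^2\le N$. Hence

$$N=\int p\,d\nu^*\le\sum_{i\ge0}p_i\sqrt{\operatorname{cap}(G_i)}\,\|K\nu_i\|\le\Big(N\sum_{i\ge0}p_i^2\operatorname{cap}(G_i)\Big)^{1/2}.$$

It follows that $\omega N\le I+C\delta+o(1)$. In particular, $\varepsilon_M\to0$, and (4) gives $\|v_M\|^2\le C/\omega$ for large $M$.

**Step 3: total variation.** Let $G=\bigcup_{i\ge1}G_i$. For $z\in G_i$, projection shows that $\int_{G_i}K(z,\cdot)\,d\sigma\le\lambda^d\omega$. The other pieces are at positive distance and contribute $o(\omega)$.

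Take $\nu=p\,\sigma|_G$. Using $2p(z)p(z')\le p(z)^2+p(z')^2$, we obtain

$$\|K\nu\|^2\le(\lambda^d+o(1))\,\omega I,\qquad\int p\,d\nu\ge I-C\delta.$$

Inequality (2), Step 2 and $p\ge1$ now give $\int_G|v_M-p|\,d\sigma\le C\delta+o(1)$.

By the third condition in Definition 4, $\sup_z\int K(z,\cdot)\,d\sigma\le C\omega$. Therefore

$$\int_{G_0}v_M\,d\sigma\le\|v_M\|\,\big\|K(\sigma|_{G_0})\big\|\le C\sqrt\delta.$$

Also $\int_{G_0}p\,d\sigma\le C\delta$. Since $\delta$ is arbitrary, $v_M\to p$ in $L^1(\sigma)$. By (3), $\mathrm{TV}(q_M,\pi)\to0$.

**Step 4: the members.** Let $\mu=(\omega/b_M)\sum_{j\le M}\delta_{z_j}$, so that $K\mu=\omega v_M$. For compact $A\subset V$, positivity of $K$ gives

$$\mu(A)\le\sqrt{\operatorname{cap}(A)}\,\|K\mu\|\le C\sqrt{\omega\operatorname{cap}(A)}.$$

Since $p^*\ge1$, we have $\operatorname{cap}(V)\le N$. Thus $\mu(V)\le C$, and $\mu(G_0)\le C\sqrt\delta+o(1)$.

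Let $\varphi$ be continuous with compact support in $V_{\rm reg}$. The Gaussian kernel is an approximate identity on a $C^1$ manifold, so $\omega^{-1}\int K(\cdot,z)\varphi(z)\,d\sigma(z)\to\varphi$ uniformly on $V$. Therefore

$$\int\varphi\,d\mu=\int\varphi\,v_M\,d\sigma+o(1)\longrightarrow\int\varphi\,p\,d\sigma.$$

For a general continuous $\varphi$, multiply by a cutoff that is compactly supported in $V_{\rm reg}$ and equals 1 on $G$. This changes $\int\varphi\,d\mu$ and $\int\varphi p\,d\sigma$ by at most $(C\sqrt\delta+o(1))\|\varphi\|_\infty$. Hence $\mu\to p\,\sigma$ weakly. Dividing by the total masses completes the proof. ∎

### A.7 Proof of Proposition 2

Let $Q\varphi(z)=\mathbb E\,\varphi(z+h\xi)$, with $\xi$ standard Gaussian. Then $K(\varphi\,dz)=a_hQ\varphi$, where $a_h\asymp h^d$. Put $k=\lceil\beta\rceil$ and

$$\rho=\sum_{j=0}^{k-1}(\mathrm{Id}-Q)^jp,\qquad\nu=a_h^{-1}\rho\,dz.$$

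We have $\|\rho-p\|_\infty\le Ch^{\min(\beta,1)}$, so $\frac12\le\rho\le C$ for small $h$.

The difference $p-K\nu=(\mathrm{Id}-Q)^kp$ is an average of $k$-fold mixed differences of $p$ with Gaussian steps of scale $h$. Hence $|p-K\nu|\le\delta:=Ch^\beta$.

Since $p\ge1$, the function $K\nu/(1-\delta)$ is a majorant of $p$. Therefore

$$\sqrt N\le\frac{\|K\nu\|}{1-\delta},\qquad\|K\nu\|^2\le(1+\delta)\int p\,d\nu\le Ch^{-d}.$$

Substituting in (2) gives $\int|v_M-p|\,d\nu\le C(\delta+\varepsilon_M)\int p\,d\nu$. By (3) and the bounds on $\rho$,

$$\mathrm{TV}(q_M,\pi)\le C\Big(h^\beta+\frac{\log M}{Mh^d}\Big).$$

The stated bandwidth balances the two terms. ∎
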